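# EXACT MINIMAX RISKS IN TENSOR PRODUCT SPACE ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

Lin (2000) found the optimal rate of convergence in tensor product space ANOVA models. We find the asymptotically exact minimax risk, constant included, for the function and for each of its main effects and interactions. The results hold in white noise and in regression, for every smoothness $m>1/2$, and require no smoothness or product structure of the design density. For an effect contained in a higher order interaction, the constant is given by a variational problem. It generally lies strictly between the Pinsker constant with the other effects known and the one suggested by semiparametric efficiency, and it can be finite when the latter is infinite. A single estimator attains all the constants without knowledge of the design density, the error variance or the radius of the parameter set.

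*Key words and phrases.* Functional ANOVA, tensor product space, Pinsker constant, white noise model, random design, adaptive estimation, penalized likelihood.

## 1. Introduction

A function of many variables can be estimated accurately only if it has some structure. The tensor product space ANOVA (TPS-ANOVA) model provides it by writing a function on $[0,1]^d$ as
$$f=\sum_{S\in\mathcal S}f_S,\qquad f_S\in H_S=\bigotimes_{j\in S}H_0^m .$$
Here $\mathcal S$ is a family of subsets of $\{1,\dots,d\}$ containing $\emptyset$, and $H_\emptyset$ is the space of constants. The space $H_0^m$ consists of the functions with integral zero in the Sobolev space $H^m([0,1])$. We write $F=\bigoplus_{S\in\mathcal S}H_S$ for the model, $\|\cdot\|$ for the tensor product Sobolev norm (Section 2.1), and $r\ge1$ for the largest size of a set in $\mathcal S$. See Wahba, Wang, Gu, Klein and Klein (1995) for the methodology.

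Lin (2000) proved that the minimax mean integrated squared error in white noise has order $[n(\log n)^{1-r}]^{-2m/(2m+1)}$. In regression with $m>1$ and a design density bounded away from zero and infinity, the penalized likelihood estimator and all its components were shown to converge at this rate.

Later work has extended the rate in several directions. General bounds for kernel ridge regression are given by Caponnetto and De Vito (2007) and Fischer and Steinwart (2020), and Kalogridis (2026) treats M-estimators in tensor product spaces. For independent uniform covariates, Cho and Liu (2026) bound the error of each effect with a logarithmic factor that depends only on its own order. Kim and Wang (2026) estimate a partial mean of a regression function at the minimax rate, up to logarithms, under an overlap condition.

Exact constants are known in narrower settings. They begin with Pinsker (1980), and Efromovich (1996, 2013) obtained them for a univariate function under random design. Ingster and Suslina (2007) and Ingster and Stepanova (2009) treat the whole function in tensor product spaces when the noise level is constant, so that one basis diagonalizes the norm, the loss and the noise. For additive models, Horowitz, Klemelä and Mammen (2006) show that each component has the constant it would have if the others were known.

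In this paper we determine the exact risks in the general TPS-ANOVA model. The main new feature is that this oracle property fails once interactions are present.

The reason can be seen for the main effect of $y$ in a function $f(y,z)$. Expand $f$ in a basis of functions of $y$. Each coefficient is a function $g(z)$. Its integral belongs to the main effect, and the rest belongs to the interaction. At the frequencies that determine the risk, both parts can be of the same order as the noise. The interaction is therefore too large to ignore, but too small to justify the variance incurred by removing it completely. The best estimator removes it in part, to a degree that depends on the frequency.

Section 2 develops the properties of $F$ that we need. Section 3 concerns the white noise model
$$dZ(x)=f(x)\,dx+n^{-1/2}\omega(x)\,dW(x),\tag{1}$$
in which $\int u\,dZ$ is observed whenever $\int u^2\omega^2<\infty$. Section 4 concerns the regression model
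$$Y_j=f(X_j)+e_j,\qquad j=1,\dots,n.\tag{2}$$
The $X_j$ are iid with density $p$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2>0$. Put $q=\omega^{-2}$ in (1) and $q=p/\sigma^2$ in (2). Throughout, $m>1/2$, and $q$ is integrable and positive almost everywhere. The parameter set is $\{f\in F:\|f\|\le B\}$.

For a nonempty $S\in\mathcal S$, let $s=|S|$ and write $x=(y,z)$, where $y$ collects the coordinates in $S$. Put $q_y=q(y,\cdot)$ and
$$G_S=\bigoplus_{T\in\mathcal S,\ T\supseteq S}H_{T\setminus S}.$$
This is a space of functions of $z$ that contains the constants. For a positive integrable function $\rho(z)$ and $0\le\xi\le1$, define
$$\psi_S(\rho,\xi)=\sup_{0\ne g\in G_S}\frac{\big(\int g-\xi^m\|g\|\big)_+^2}{\int g^2\rho},\qquad K_S=\int\!\!\int_0^1\psi_S(q_y,\xi)\,d\xi\,dy .\tag{3}$$
The risks are expressed through
$$b_{n,s}=\frac{1}{n\,\pi^s(s-1)!}\Big(\frac{\log n}{2m+1}\Big)^{s-1},\qquad R_{n,s}(K)=(2m+1)\,B^{2/(2m+1)}\Big(\frac{K\,b_{n,s}}{2m}\Big)^{2m/(2m+1)} .$$
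The upper bounds use the following condition.

**Condition A($S$).** There are a positive function $q_0(z)$ and constants $C$ and $0\le\gamma<1$ such that $q(y,z)\ge q_0(z)$ almost everywhere and $\psi_S(q_0,\xi)\le C\xi^{-\gamma}$ for $0<\xi\le1$.

If $q$ is bounded away from zero, as in Lin (2000), the condition holds for every $S$ with $\gamma=0$.

**THEOREM 1.1.** *In the white noise model the following statements hold.*

(i) *Under Condition* A($S$),
$$\inf_{\hat f_S}\sup_{\|f\|\le B}E\int(\hat f_S-f_S)^2=(1+o(1))\,R_{n,s}(K_S).$$

(ii) *If $q$ is bounded away from zero, then*
$$\inf_{\hat f}\sup_{\|f\|\le B}E\int(\hat f-f)^2=(1+o(1))\,R_{n,r}\Big(\sum_{S\in\mathcal S,\,|S|=r}K_S\Big).$$

(iii) *If $K_S=\infty$, the minimax risk for $f_S$ divided by $R_{n,s}(1)$ tends to infinity.*

**THEOREM 1.2.** *All three statements hold in the regression model with normal errors. Moreover, there is one estimator $\hat f$, depending only on the data, $m$ and $\mathcal S$, with the following property for every $p$, $\sigma$ and $B$, whether or not the errors are normal. Its component $\hat f_S$ satisfies the upper bound in* (i) *whenever* A($S$) *holds, and $\hat f$ satisfies the upper bound in* (ii) *whenever $p$ is bounded away from zero.*

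To interpret the constants, let
$$\mu=\int_0^1(1-\xi^m)^2d\xi=\frac{2m^2}{(m+1)(2m+1)},\qquad q_S(y)=\int q(y,z)\,dz .$$
If no larger set in $\mathcal S$ contains $S$, then $G_S$ consists of the constants and $K_S=\mu\int q_S^{-1}$. In particular, the constant in (ii) is explicit and involves only the $r$-dimensional marginals of the design. For $d=1$ it is Pinsker's constant. For a general effect, Proposition 2.1 below gives
$$\mu\int\frac{dy}{q_S(y)}\ \le\ K_S\ \le\ \mu\int\psi_S(q_y,0)\,dy .\tag{4}$$
The left side is the value of $K_S$ when all other effects are known. The right side uses the semiparametric variance bound for $\int g$, and equals $\mu\int q^{-1}$ in the saturated model. In that model, with $q$ bounded away from zero, both inequalities are strict unless $q$ is a function of $y$ alone. To our knowledge the constant (3) is new, as are the exact risks for $r\ge2$ under a general design. The limits are taken for fixed $q$, and we claim no uniformity in $q$.

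The proofs draw on several established ideas. The Gaussian prior follows Pinsker (1980). Lemma 2.3 is a form of the duality of Donoho (1994) for a single linear functional. For such functionals, Mou, Ding, Wainwright and Bartlett (2023) showed that a norm constraint can govern the risk when the semiparametric bound is infinite. Minimax linear estimation given the design is used by Speckman (1985) and Hirshberg and Wager (2021), and resmoothing an undersmoothed fit by Horowitz, Klemelä and Mammen (2006). The adaptation step is linear aggregation in the sense of Nemirovski (2000).

## 2. The parameter space

### 2.1. The norm and the ANOVA decomposition

Let $\kappa=\lceil m\rceil-1$. For an interval $I$, put $[f]_I^2=\int_I(f^{(m)})^2$ if $m$ is an integer. Otherwise put
$$[f]_I^2=c_m\int_I\!\int_I\frac{|f^{(\kappa)}(x)-f^{(\kappa)}(x')|^2}{|x-x'|^{1+2(m-\kappa)}}\,dx\,dx',\qquad c_m^{-1}=\int_{\mathbb R}\frac{|e^{iu}-1|^2}{|u|^{1+2(m-\kappa)}}\,du .$$
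With $[f]=[f]_{[0,1]}$, the norm of $H^m$ is given by $\|f\|^2=\sum_{\nu=0}^\kappa\int(f^{(\nu)})^2+[f]^2$. For integer $m$ this is the Sobolev norm of Lin (2000). Tensor products carry the induced Hilbert norm.

The ANOVA decomposition is orthogonal both for $\|\cdot\|$ and in $L_2$, and $\|1\|=1$. Since $m>1/2$, the reproducing kernel of $H^m$ is continuous and bounded. Hence the functions in a tensor product are continuous and satisfy $\sup|f|\le C\|f\|$.

Fix $S$, and let $\Pi_S$ be the orthogonal projection that centers a function in each coordinate of $y$. For $f\in F$,
$$f^+:=\Pi_Sf=\sum_{T\supseteq S}f_T\in H_S\otimes G_S,\qquad \int f^+dz=f_S .$$

### 2.2. Local eigensystems

Because $q$ varies, we need bases that are localized in space. Divide $[0,1]$ into $L$ intervals $I$ of equal length. The next lemma is proved in the Appendix.

**LEMMA 2.1.** *Let $0<\varepsilon<1$ and $L\ge1$. There are an integer $k_0$ and functions $\varphi_{I,k},\chi_{I,k}$, $k\ge1$, supported in $I$, with the following properties. Here $\beta_k=1$ for $k<k_0$ and $\beta_k=\pi Lk$ for $k\ge k_0$.*

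(a) *The $\varphi_{I,k}$ form an orthonormal basis of $L_2$, and $\int\varphi_{I,k}=0$ for $k\ge k_0$. For $f\in H^m$,*
$$\sum_{I,k}\beta_k^{2m}\langle f,\varphi_{I,k}\rangle^2\le(1+\varepsilon)\|f\|^2 .$$

(b) *The $\chi_{I,k}$ lie in $H_0^m$ and are orthonormal in $L_2$. For finite sums with $k\ge k_0$,*
$$\Big\|\sum c_{I,k}\chi_{I,k}\Big\|^2\le(1+\varepsilon)\sum\beta_k^{2m}c_{I,k}^2 .$$

(c) *For every $I$ and $l\ge1$, $\sum_{k\le l}(\varphi_{I,k}^2+\chi_{I,k}^2)\le C_0Ll$, where $C_0$ does not depend on $L$.*

An *index* is a pair $i=(Q,k)$, where $Q=\prod_{j\in S}I_j$ is a cell and $k\in\mathbb N^S$. Define $\varphi_i(y)$, $\chi_i(y)$ and $\beta_i\ge1$ by taking products over $j\in S$. Call $i$ *regular* if every $k_j\ge k_0$. In that case $\Pi_S\varphi_i=\varphi_i$.

For $f\in F$, let $f_i(z)=\int f(y,z)(\Pi_S\varphi_i)(y)\,dy=\int f^+\varphi_i\,dy$, which lies in $G_S$. The norm of a tensor product of Hilbert space operators is the product of their norms. Therefore (a) gives
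$$\sum_i\beta_i^{2m}\|f_i\|^2\le(1+\varepsilon)^s\|f^+\|^2,\qquad \int f_i\,dz=\langle f_S,\varphi_i\rangle .\tag{5}$$
Similarly, for finitely many regular $i$ and $g_i\in G_S$, the function $\sum\chi_i(y)g_i(z)$ lies in $F$, and (b) gives
$$\Big\|\sum\chi_ig_i\Big\|^2\le(1+\varepsilon)^s\sum\beta_i^{2m}\|g_i\|^2 .\tag{6}$$

Put $N(t)=t(\log t)^{s-1}/[\pi^s(s-1)!]$.

**LEMMA 2.2.** *Fix $\varepsilon$ and $L$, and let $t\to\infty$.*

(a) *In each cell $Q$, the number of regular indices with $\beta_i\le t$ is $(|Q|+o(1))N(t)$. The number of other indices with $\beta_i\le t$ is $o(N(t))$.*

(b) *For all large $t$, the sum of $\varphi_i^2+\chi_i^2$ over regular indices with $\beta_i\le t$ is at most $C_1N(t)$, where $C_1$ does not depend on $L$.*

PROOF. The number of $k\in\mathbb N^s$ with $\prod k_j\le\tau$ is asymptotic to $\tau(\log\tau)^{s-1}/(s-1)!$, by the classical divisor estimate. By the same estimate in dimension $s-1$, those with some $k_j<k_0$ form a vanishing proportion. Now $\beta_i=(\pi L)^s\prod k_j$ for regular $i$, and $\beta_i\ge k_0^{-s}\prod k_j$ for all $i$. This proves (a).

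For (b), fix a cell and group the indices according to $l_j=\lfloor\log_2k_j\rfloor$. By Lemma 2.1(c), a group contributes at most $(2C_0L)^s2^{\sum l_j}$. Only groups with $2^{\sum l_j}\le\tau=t/(\pi L)^s$ occur, so the total is at most $CL^s\tau(\log\tau)^{s-1}$. □

### 2.3. The variational problem

For an integrable weight $w(z)$, let
$$\Delta(w)=\sup\Big\{\Big|\int(w-1)g\Big|:\ g\in G_S,\ \|g\|\le1\Big\}.$$
This is the largest error made by using $\int wg$ in place of $\int g$. Note that $\Delta(0)=1$. If $\rho$ is positive and integrable, $\Delta$ is continuous on $L_2(1/\rho)$ by the Cauchy–Schwarz inequality.

**LEMMA 2.3.** *If $\psi=\psi_S(\rho,\xi)<\infty$, there is a $w$ with $\Delta(w)\le\xi^m$ and $\int w^2/\rho\le\psi$.*

PROOF. On the diagonal of $G_S\times L_2(\rho)$, the functional $(g,g)\mapsto\int g$ is dominated by the seminorm $\xi^m\|g_1\|+(\psi\int g_2^2\rho)^{1/2}$. By the Hahn–Banach theorem it has a dominated extension $\ell_1(g_1)+\ell_2(g_2)$. The Riesz theorem gives $\ell_2(g)=\int wg$ with $\int w^2/\rho\le\psi$. Finally, $|\int(1-w)g|=|\ell_1(g)|\le\xi^m\|g\|$. □

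The following elementary fact allows us to work with a merely measurable $q$.

**LEMMA 2.4.** *Let $\Phi_1,\Phi_2,\dots$ be measurable functions on a unit cube, each bounded. The supremum of $\int\Phi_{l(x)}(x)\,dx$ over functions $l(\cdot)$ that are constant on the cells of some dyadic grid equals $\int\sup_l\Phi_l$. The same holds for infima.*

PROOF. By monotone convergence it suffices to treat finitely many $\Phi_l$. Partition the cube according to the first maximizing index, and approximate this partition in measure by unions of dyadic cells. □

The next proposition explains (4).

**PROPOSITION 2.1.** *For $0<\xi<1$,*
$$\frac{(1-\xi^m)^2}{\int\rho}\le\psi_S(\rho,\xi)\le(1-\xi^m)^2\psi_S(\rho,0).$$
*Suppose $\psi_S(\rho,0)<\infty$. If $\int h\rho=0$ for every $h\in G_S$ with $\int h=0$, both inequalities are equalities. Otherwise both are strict.*

PROOF. In (3) we may take $g=1+h$ with $\int h=0$, so that $\|g\|^2=1+\|h\|^2$. The choice $h=0$ gives the first inequality, and $\|g\|\ge1$ gives the second. Under the orthogonality condition, $\int g^2\rho\ge\int\rho$, so the two bounds coincide.

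Otherwise choose $h$ with $\int h=0$ and $\int h\rho<0$, and let $g=1+ah$ with $a>0$ small. The denominator in (3) decreases to first order in $a$, while the numerator changes by $O(a^2)$. So the first inequality is strict. If the second were an equality, a maximizing sequence would satisfy $\|g\|\to1$, and hence $\|h\|\to0$. This would force equality in the first, a contradiction. □

EXAMPLE. Take the saturated model with $d=2$ and $S=\{1\}$, so that $G_S=H^m$. Let $q(y,z)\asymp z^\alpha$ with $\alpha>1$. The right side of (4) is then infinite. We claim that
$$\psi_S(z^\alpha,\xi)\asymp\xi^{-2m(\alpha-1)/(2m+1)}\qquad\text{as }\xi\to0 .$$
The null space of $[\cdot]$ consists of polynomials, so compactness and scaling give $\int_0^{2h}g^2\le C(h^{2m}[g]^2+\int_h^{2h}g^2)$ for $h\le1/2$. Apply the Cauchy–Schwarz inequality on $[0,h]$ and on $[h,1]$ to get
$$\Big|\int g\Big|\le Ch^{m+1/2}\|g\|+Ch^{(1-\alpha)/2}\Big(\int g^2z^\alpha\Big)^{1/2}.$$
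Choosing $Ch^{m+1/2}=\xi^m$ proves the upper bound. A smooth nonnegative bump rescaled to $[0,h]$ has $\int g\asymp h$, $\|g\|\le Ch^{1/2-m}$ and $\int g^2z^\alpha\asymp h^{1+\alpha}$. Taking $h^{m+1/2}$ to be a large multiple of $\xi^m$ proves the lower bound.

Thus A($S$) holds if $\alpha<2+1/(2m)$, and $K_S=\infty$ otherwise. By Theorems 1.1 and 1.2, the main effect can be estimated at the univariate rate $n^{-2m/(2m+1)}$ if and only if $\alpha<2+1/(2m)$.

## 3. The white noise model

We write $b=b_{n,s}$ and use two elementary relations:
$$\frac{N(t)}n\sim bt\quad\text{if }t\asymp b^{-1/(2m+1)},\qquad \min_{t>0}\,(B^2t^{-2m}+Kbt)=R_{n,s}(K).\tag{7}$$
The minimum is attained at $t^{2m+1}=2mB^2/(Kb)$.

### 3.1. A linear estimator

**PROPOSITION 3.1.** *Assume* A($S$), *and let $0<\varepsilon<1$. There is an $L$ such that, for all large $t$, one can find $u_i\in L_2(1/q)$ for which the operator $A_tf=\sum_{\beta_i\le t}\langle f,u_i\rangle\varphi_i$ satisfies, for all $f\in F$,*
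$$\|A_tf-f_S\|_2^2\le(1+\varepsilon)^s\,t^{-2m}\|f^+\|^2,\tag{8}$$
$$\sum_{\beta_i\le t}\int u_i^2/q\le(K_S+\varepsilon)N(t),\tag{9}$$
$$\|A_tf\|_2^2\le Ct^\gamma\int f^2q .\tag{10}$$
*The constant $C$ does not depend on $t$ or $f$.*

PROOF. We take $u_i=(\Pi_S\varphi_i)(y)\,w_i(z)$, with weights satisfying $\Delta(w_i)\le(\beta_i/t)^m$. For $\beta_i>t$ we set $w_i=0$, which satisfies the same inequality. For any such choice,
$$\|A_tf-f_S\|_2^2=\sum_i\Big(\int(w_i-1)f_i\Big)^2\le t^{-2m}\sum_i\beta_i^{2m}\|f_i\|^2,$$
and (8) follows from (5). It remains to choose the weights. Fix an integer $M\ge3$.

*Low frequencies.* For $\beta_i\le2t/M$, apply Lemma 2.3 with $\rho=q_0$ and $\xi=\beta_i/t$. Then
$$\int u_i^2/q\le\int w_i^2/q_0\le C(t/\beta_i)^\gamma .$$
Lemma 2.2(a) and partial summation give $\sum_{\beta_i\le\tau}\beta_i^{-\gamma}\sim\tau^{-\gamma}N(\tau)/(1-\gamma)$. These indices therefore contribute at most $(CM^{\gamma-1}+o(1))N(t)$ to (9), with $C$ independent of $L$ and $M$.

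*Weights for the remaining frequencies.* Fix $j\in\{2,\dots,M-1\}$. From a countable dense subset of $L_2(1/q_0)$, retain the elements $w^1,w^2,\dots$ with $\Delta(w^l)\le(j/M)^m$.

For almost every $y$, the space $L_2(1/q_0)$ is continuously and densely embedded in $L_2(1/q_y)$. To see density, restrict a function to the sets $\{q_y\le aq_0\}$ and let $a\to\infty$. Apply Lemma 2.3 with $\rho=q_y$ and $\xi=(j-1)/M$, and use the continuity of $\Delta$. This gives
$$\inf_l\int(w^l)^2/q_y\le\psi_S(q_y,(j-1)/M).$$
Each integral on the left is a bounded function of $y$. By Lemma 2.4, there is a dyadic step function $l_j(y)$ such that $h_j(y)=\int(w^{l_j(y)})^2/q_y$ satisfies
$$\int h_j\le\int\psi_S(q_y,(j-1)/M)\,dy+\varepsilon/4 .$$
Since $\psi_S$ is nonincreasing in $\xi$,
$$M^{-1}\sum_{j=2}^{M-1}\int h_j\le K_S+\varepsilon/4 .\tag{11}$$
Let $L$ be a power of two so large that every $l_j$ is constant on the cells. For $i=(Q,k)$ in the band $jt/M<\beta_i\le(j+1)t/M$, take $w_i=w^{l_j(Q)}$. Only finitely many weights occur here, and they do not depend on $t$.

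*The variance.* The indices in these bands that are not regular contribute $o(N(t))$, because $\int u_i^2/q\le\int w_i^2/q_0$ is bounded. For a regular index in band $j$, we have $\int u_i^2/q=\int\varphi_i^2h_j$. Let $\bar h_j$ be obtained by averaging $h_j$ over each cell. By Lemma 2.2, the sum over the regular indices of the band is at most
$$\Big(M^{-1}\int h_j+C_1\int|h_j-\bar h_j|+o(1)\Big)N(t).$$
The middle term tends to zero as $L\to\infty$. Choose first $M$ and then $L$ large, and use (11) to obtain (9).

Finally, all the weights satisfy $\int w_i^2/q_0\le Ct^\gamma$, because $\beta_i\ge1$. The Cauchy–Schwarz and Bessel inequalities give
$$\|A_tf\|_2^2=\sum_i\Big(\int f_iw_i\Big)^2\le Ct^\gamma\sum_i\int f_i^2q_0\le Ct^\gamma\int f^2q .\qquad\square$$

The estimator $\hat f_S=\Pi_S\sum_{\beta_i\le t}(\int u_i\,dZ)\varphi_i$ therefore satisfies
$$E\|\hat f_S-f_S\|_2^2\le(1+\varepsilon)^st^{-2m}\|f^+\|^2+(K_S+\varepsilon)N(t)/n .\tag{12}$$
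Since $\varepsilon$ is arbitrary, (7) gives the upper bound in Theorem 1.1(i).

For (ii), add the component estimators and estimate the constant by $\int dZ$. The squared errors add by orthogonality, and those with $|S|<r$ are of smaller order. For $|S|=r$ we have $f^+=f_S$. Use a common $t$ for these sets, and sum (12) using $\sum\|f_S\|^2\le B^2$. Then (7) gives the upper bound in (ii).

### 3.2. The lower bound

The following argument covers both model (1) and model (2) with normal errors. It does not use Condition A. Let $\mathcal A=\{S\}$ when the target is $f_S$. When the target is $f$, let $\mathcal A=\{S\in\mathcal S:|S|=r\}$ and $s=r$. Put $K=\sum_{S\in\mathcal A}K_S\in(0,\infty]$.

For each $S\in\mathcal A$, let $g^S_{y,\xi}\in G_S$ be a dyadic step function of $(y,\xi)\in[0,1]^s\times(0,1]$. Define
$$D=\sum_{S\in\mathcal A}\iint\frac{(\int g^S_{y,\xi})^2}{1+\int(g^S_{y,\xi})^2q_y}\,d\xi\,dy,\qquad \Gamma=\sum_{S\in\mathcal A}\iint\xi^{2m}\|g^S_{y,\xi}\|^2\,d\xi\,dy .$$

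**LEMMA 3.1.** *The supremum of $D-\Gamma$ over these step functions is $K$.*

PROOF. For $a\ge0$ and $h,c>0$, differentiation shows that
$$\sup_{v\ge0}\Big\{\frac{va^2}{1+vh}-vc^2\Big\}=\frac{(a-c)_+^2}{h}.$$
Maximizing over the scalar multiples of each $g$, we obtain for $\xi>0$
$$\psi_S(q_y,\xi)=\sup_{g\in G_S}\Big\{\frac{(\int g)^2}{1+\int g^2q_y}-\xi^{2m}\|g\|^2\Big\}.$$
Restrict $g$ to a countable dense set and apply Lemma 2.4. □

**LEMMA 3.2.** *Let $R_n^*$ be the minimax risk. If $D>0$, then*
$$\liminf_{n\to\infty}\,b^{-2m/(2m+1)}R_n^*\ge D\,(B^2/\Gamma)^{1/(2m+1)} .$$

PROOF. Note that $\Gamma>0$. Fix $0<\varepsilon<1$, and let $L$ be a large power of two, so that the step functions are constant in $y$ on each cell. Define $t$ by $(1+\varepsilon)^{s+1}\Gamma bt^{2m+1}=B^2$.

Let $i$ run over the regular indices with $\beta_i\le t$, for all $S\in\mathcal A$. Let $g_i$ be the value of the corresponding step function on the cell of $i$ at $\xi=\beta_i/t$, and put $a_i=\int g_i$. Consider the prior
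$$f=n^{-1/2}\sum_i\zeta_i\,\chi_i(y)g_i(z),\qquad\zeta_i\text{ iid }N(0,1).$$
The $\chi_i$ are orthonormal, and the target has coefficients $\theta_i=n^{-1/2}a_i\zeta_i$ on them. By Bessel's inequality it suffices to bound the risk for estimating $\theta$.

*The Bayes risk.* In white noise, the conditional variance of $\zeta_i$ given the data and the other $\zeta$'s is $(1+\int\chi_i^2g_i^2q)^{-1}$. In regression it is
$$\Big(1+\frac1{n\sigma^2}\sum_j(\chi_ig_i)^2(X_j)\Big)^{-1},$$
whose expectation is at least the white noise value by Jensen's inequality. In both cases the Bayes risk is at least
$$\frac1n\sum_i\frac{a_i^2}{1+\int\chi_i^2g_i^2q}.\tag{13}$$
Fix $S$ and an interval of $\xi$ on which the step function does not change. The function $h(y)=\int(g^S_{y,\xi})^2q_y$ is integrable. Let $\bar h$ be its cell average. For the corresponding indices,
$$\frac1{1+\int\chi_i^2h}\ge\frac1{1+\bar h(Q)}-\int\chi_i^2|h-\bar h| .$$
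Sum with Lemma 2.2, and note that $\int|h-\bar h|\to0$ as $L\to\infty$. For a sufficiently large fixed $L$, it follows that (13) is eventually at least $(D-\varepsilon)N(t)/n$.

*Concentration of the prior.* By (6),
$$\|f\|^2\le(1+\varepsilon)^s\,\frac{t^{2m}}n\sum_i(\beta_i/t)^{2m}\|g_i\|^2\zeta_i^2 .$$
By Lemma 2.2(a), the sum has mean $(\Gamma+o(1))N(t)$ and variance $O(N(t))$. The right side therefore tends in probability to $B^2/(1+\varepsilon)$. Likewise $\vartheta=E|\theta|^2\asymp N(t)/n$, and $|\theta|^2/\vartheta\to1$ in probability. Hence the event $\mathcal B=\{\|f\|\le B,\ |\theta|^2\le2\vartheta\}$ has probability tending to one.

Project any estimator of $\theta$ onto the ball of radius $(2\vartheta)^{1/2}$. This does not increase the loss on $\mathcal B$. Since $E|\theta|^4\le3\vartheta^2$, the expected loss of the projected estimator on $\mathcal B^c$ is at most $E[(4\vartheta+2|\theta|^2)1_{\mathcal B^c}]=o(\vartheta)$. Consequently $R_n^*\ge(D-\varepsilon-o(1))N(t)/n$. Use (7) and let $\varepsilon\to0$. □

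When $D>\Gamma$, the weighted arithmetic–geometric mean inequality gives
$$D=(D-\Gamma)+\Gamma\ge(2m+1)\Big(\frac{D-\Gamma}{2m}\Big)^{2m/(2m+1)}\Gamma^{1/(2m+1)} .$$
Thus Lemma 3.2 yields $R_n^*\ge(1+o(1))R_{n,s}(D-\Gamma)$. By Lemma 3.1, we may take $D-\Gamma$ arbitrarily close to $K$, or arbitrarily large if $K=\infty$. This completes the proof of Theorem 1.1 and of the lower bounds in Theorem 1.2.

## 4. The regression model

### 4.1. Penalized least squares

Write $\|g\|_n^2=n^{-1}\sum_jg(X_j)^2$ and $\delta_n=(\log n)^4/n$. The next two lemmas are standard in form; compare Caponnetto and De Vito (2007).

**LEMMA 4.1.** *There is an event $\mathcal E_n$, determined by the design and of probability $1-O(n^{-3})$, on which*
$$\|g\|_n^2\ge\int g^2p-\frac1{\log n}\Big(\int g^2p+\delta_n\|g\|^2\Big)\qquad\text{for all }g\in F.$$

PROOF. We use Theorem 7.7.1 of Tropp (2015). Let $\Xi_j$ be independent centered symmetric matrices with $\lambda_{\max}(\Xi_j)\le c$ and $\sum E\,\Xi_j^2\preceq V$, and put $v=\lambda_{\max}(V)$. The theorem states that, for $x\ge\sqrt v+c/3$,
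$$P\Big\{\lambda_{\max}\Big(\sum\Xi_j\Big)\ge x\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+cx/3}\Big).$$

Take a finite-dimensional subspace of $F$ containing the constants, with squared norm $\int g^2p+\delta_n\|g\|^2$. The representer $k_j$ of evaluation at $X_j$ has squared norm at most $U=C/\delta_n$. The operator $T=E(k_j\otimes k_j)$ represents the form $\int g^2p$. It satisfies $\operatorname{tr}T\le U$ and, for large $n$, $1/2\le\lambda_{\max}(T)\le1$.

Apply the inequality with $\Xi_j=(T-k_j\otimes k_j)/n$, $c=1/n$, $V=UT/n$ and $x=1/\log n$. The probability of failure is at most $8U\exp\{-c'(\log n)^2\}$, where $c'>0$ does not depend on the subspace. Let the subspaces increase to a dense subspace of $F$. □

**LEMMA 4.2.** *Let $\Omega$ be a nonnegative quadratic form on $F$ such that $a(g)=\|g\|_n^2+\Omega(g)$ is equivalent to $\|g\|^2$. Let $\tilde f$ minimize $n^{-1}\sum(Y_j-g(X_j))^2+\Omega(g)$, and let $\bar f=E_X\tilde f$. Then $\tilde f$ is linear in the responses and, for every continuous linear functional $\ell$,*
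$$a(\bar f-f)\le\Omega(f),\qquad \operatorname{var}_X\ell(\tilde f)\le\frac{\sigma^2}n\sup_{g\ne0}\frac{\ell(g)^2}{a(g)} .$$

PROOF. The normal equations are $a(\tilde f,g)=n^{-1}\sum Y_jg(X_j)$. They imply $a(\bar f-f,g)=-\Omega(f,g)$. Take $g=\bar f-f$ and apply the Cauchy–Schwarz inequality to get the first bound. If $\ell=a(g_\ell,\cdot)$, then $\ell(\tilde f)=n^{-1}\sum Y_jg_\ell(X_j)$. Its conditional variance is $\sigma^2\|g_\ell\|_n^2/n\le\sigma^2a(g_\ell)/n$, which is the second bound. □

We call the fit with $\Omega(g)=\delta_n\|g\|^2$ the *pilot*. For this choice, on $\mathcal E_n$,
$$a(g)\ge\Big(1-\frac1{\log n}\Big)\Big(\int g^2p+\delta_n\|g\|^2\Big).\tag{14}$$

### 4.2. The adaptive estimator

Split the sample into a first part of size $n_1=n-n_2$ and a second part of size $n_2=\lfloor n/\log n\rfloor$. Let $\tilde f^{(1)}$ and $\tilde f^{(2)}$ be their pilots. Let $\mathcal T$ be the set of integer powers of $1+1/\log n$ in $[1,n]$. It has $O((\log n)^2)$ elements.

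For each nonempty $S\in\mathcal S$ and each $t\in\mathcal T$, choose $h_1,\dots,h_{n_1}\in L_2([0,1]^s)$ to minimize $\sum\|h_j\|_2^2$ subject to
$$\Big\|\sum_{j\le n_1}g(X_j)h_j-g_S\Big\|_2^2\le t^{-2m}\Big(\|g^+\|^2+\frac{\|g\|^2}{\log n}\Big)\qquad\text{for all }g\in F.\tag{15}$$
Take $h_j=0$ if (15) has no solution. The feasible set is closed and convex, so the minimizer is unique. By weak compactness the minimum is lower semicontinuous in the design. Thus the minimizer has a Borel graph and is measurable.

Let $V_S$ be the linear span of the candidates
$$\hat g_{S,t}=\Pi_S\sum_{j\le n_1}Y_jh_j,\qquad t\in\mathcal T .$$
Define $\hat f_S$ as the $L_2$ projection of $\tilde f^{(2)}_S$ onto $V_S$. Finally, put $\hat f_\emptyset=\int\tilde f^{(2)}$ and $\hat f=\sum_{S\in\mathcal S}\hat f_S$. The construction does not involve $p$, $\sigma$ or $B$.

### 4.3. The risk of the adaptive estimator

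**THEOREM 4.1.** *Assume* A($S$), *and let $t\asymp b_{n,s}^{-1/(2m+1)}$. Uniformly over $\|f\|\le B$,*
$$E\|\hat f_S-f_S\|_2^2\le t^{-2m}\|f^+\|^2+K_Sb_{n,s}t+o(t^{-2m}).$$

PROOF. We may assume $t\in\mathcal T$, since rounding changes $t$ by a factor $1+o(1)$. If $v_1,v_2,\dots$ is an orthonormal basis of $V_S$, then
$$\|\hat f_S-f_S\|_2^2=\operatorname{dist}(f_S,V_S)^2+\sum_l\langle\tilde f^{(2)}_S-f_S,v_l\rangle^2 .\tag{16}$$

*The first term.* Fix $\varepsilon$, and let $A$ be the operator of Proposition 3.1 with parameter $(1+\varepsilon)^{s+1}t$. Since $2m>1$, (8) gives $\|Ag-g_S\|_2^2\le(1+\varepsilon)^{-1}t^{-2m}\|g^+\|^2$. By linearity, $A\tilde f^{(1)}=\sum Y_jh_j^*$, where the $h_j^*$ depend on the design and on $q$. We show that they satisfy (15) on $\mathcal E_{n_1}$ for large $n$.

For $g\in F$, let $\bar g$ be the pilot computed from the responses $g(X_j)$, so that $\sum g(X_j)h_j^*=A\bar g$. Lemma 4.2 and (14) give $\int(\bar g-g)^2p\le2\delta_{n_1}\|g\|^2$. Hence, by (10),
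$$\begin{aligned}\|A\bar g-g_S\|_2^2&\le(1+\varepsilon)\|Ag-g_S\|_2^2+(1+\varepsilon^{-1})\|A(\bar g-g)\|_2^2\\&\le t^{-2m}\|g^+\|^2+Ct^\gamma\delta_{n_1}\|g\|^2 .\end{aligned}$$
Because $\gamma<1$, we have $t^{2m+\gamma}\delta_{n_1}\log n\to0$, and (15) follows.

Now use the minimality of the $h_j$, Lemma 4.2, (14), and the inequality $\langle g,u_i\rangle^2\le\int g^2p\int u_i^2/p$. They give
$$\sigma^2\sum_j\|h_j\|_2^2\le\sigma^2\sum_j\|h_j^*\|_2^2=\sum_i\operatorname{var}_X\langle\tilde f^{(1)},u_i\rangle\le\frac{1+o(1)}{n}\sum_i\int u_i^2/q .$$
The left side bounds the integrated conditional variance of $\hat g_{S,t}$, and (15) bounds its squared bias. By (7) and (9), on $\mathcal E_{n_1}$,
$$E_X\|\hat g_{S,t}-f_S\|_2^2\le t^{-2m}\|f^+\|^2+(1+\varepsilon)^{s+1}(K_S+\varepsilon)b_{n,s}t+o(t^{-2m}).$$
Off this event, $\operatorname{dist}(f_S,V_S)\le B$. The estimator does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. Thus the expectation of the first term in (16) obeys the asserted bound.

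*The second term.* Condition on the first subsample, so that the $v_l$ are fixed. Put $\delta=\delta_{n_2}$ and $\tau=\delta^{-1/(2m+\gamma)}$. Applying (8) and (10) to $A_\tau$ gives, for $g\in F$,
$$\langle g_S,v_l\rangle^2\le\|g_S\|_2^2\le C\Big(\tau^{-2m}\|g\|^2+\tau^\gamma\int g^2p\Big)=C\tau^\gamma\Big(\delta\|g\|^2+\int g^2p\Big).$$
Consider the event of Lemma 4.1 for the second subsample. On it, Lemma 4.2 and (14) bound the conditional mean of each summand in (16) by
$$C\tau^\gamma(\delta B^2+\sigma^2/n_2)\le C\delta^{2m/(2m+\gamma)} .$$
Off it, compare the penalized criterion with its value at zero to get $\delta\|\tilde f^{(2)}\|^2\le n_2^{-1}\sum_{j>n_1}Y_j^2$. The contribution to the expectation is then $O(\delta^{-1}n_2^{-3})$. There are $O((\log n)^2)$ summands and $\gamma<1$, so their total expectation is $o(n^{-2m/(2m+1)})=o(t^{-2m})$. □

PROOF OF THEOREM 1.2. The lower bounds were proved in Section 3.2. Theorem 4.1 and (7) give the upper bound in (i).

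Suppose $p$ is bounded away from zero. Then $(\int g)^2\le C\int g^2p$, and the last argument above gives $E(\hat f_\emptyset-f_\emptyset)^2=O(\delta_{n_2})$. The components with $1\le|S|<r$ are negligible by (i). For the sets with $|S|=r$, sum the bounds of Theorem 4.1 at a common $t$, using $f^+=f_S$ and $\sum\|f_S\|^2\le B^2$. Then (7) gives the upper bound in (ii). □

### 4.4. Componentwise rates of the penalized likelihood estimator

The same lemmas improve the component rates for the estimator studied by Lin (2000). Let $J$ be a standard penalty in the sense of that paper: a nonnegative quadratic form such that $\int g^2+J(g)$ is equivalent to $\|g\|^2$. Let $\tilde f^\lambda$ be the fit with $\Omega=\lambda J$. For the uniform design and $m\ge2$, a bound of the following form is due to Cho and Liu (2026).

**THEOREM 4.2.** *Suppose $p$ is bounded away from zero, $\lambda\to0$ and $\lambda\ge\delta_n$. For each nonempty $S\in\mathcal S$, uniformly over $\|f\|\le B$,*
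$$\|\tilde f^\lambda_S-f_S\|_2^2=O_p\Big[\lambda+n^{-1}\lambda^{-1/(2m)}\Big(\log\frac1\lambda\Big)^{s-1}\Big].$$

PROOF. On $\mathcal E_n$ and for large $n$, Lemma 4.1 gives $a(g)\ge c(\int g^2+\lambda\|g\|^2)$ for some $c>0$. By Lemma 4.2 the integrated squared bias is $O(\lambda)$.

Take any fixed $\varepsilon$ and $L$ in Section 2.2. By (5), $(1+\lambda\beta_i^{2m})\langle g_S,\varphi_i\rangle^2\le Ca(g)$. Thus the integrated conditional variance of $\tilde f^\lambda_S$ is at most $Cn^{-1}\sum_i(1+\lambda\beta_i^{2m})^{-1}$. Since $2m>1$, Lemma 2.2(a) and summation over dyadic ranges of $\beta_i$ bound this by $Cn^{-1}N(\lambda^{-1/(2m)})$. □

Taking $\lambda\asymp[n(\log n)^{1-s}]^{-2m/(2m+1)}$ gives the optimal rate for $f_S$. This tuning depends on the order of the effect, whereas the estimator of Section 4.2 attains the exact risks of all effects at once.

## APPENDIX

PROOF OF LEMMA 2.1. The argument combines Dirichlet–Neumann bracketing [Courant and Hilbert (1953)] with localization by a quadratic partition of unity [Cycon, Froese, Kirsch and Simon (1987), Chapter 3]. We use the inequality $[f]^2\ge\sum_I[f]_I^2$ for disjoint intervals, and the standard interpolation inequality
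$$\sum_{\nu=0}^\kappa\int_I(f^{(\nu)})^2\le a[f]_I^2+C_{a,I}\int_If^2,\qquad a>0 .\tag{17}$$

Let $(\nu_k,v_k)$ be the eigenvalues and $L_2$-orthonormal eigenfunctions of the form $[\cdot]^2$ on $H^m$, in increasing order and with $v_1=1$. For $0<\eta<1/8$, let $H^m_\eta$ be the subspace of functions vanishing outside $[\eta,1-\eta]$. Let $(\nu_k^\eta,v_k^\eta)$ be the eigensystem on $H_\eta^m\cap H_0^m$. We first prove
$$\nu_k\sim(\pi k)^{2m},\qquad \limsup_{k\to\infty}\frac{\nu_k^\eta}{(\pi k)^{2m}}\le1+C\eta\quad\text{for small }\eta .\tag{18}$$

Let $\mathcal N(t)$ and $\mathcal N_\eta(t)$ count the eigenvalues not exceeding $t^{2m}$ on $H^m$ and on $H_\eta^m$. By the min–max principle, each is the largest dimension of a subspace on which $[f]^2\le t^{2m}\int f^2$.

On an interval of length $h$, the corresponding count is at most $C(1+ht)$. Indeed, divide the interval into $O(1+ht)$ pieces of length at most $c/t$. If $c$ is small and $f$ is orthogonal to the polynomials of degree at most $\kappa$ on each piece, the Poincaré inequality gives $\int f^2\le\frac12t^{-2m}[f]^2$.

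For periodic $f$ with Fourier coefficients $c_k$, let $[f]_{\rm per}^2=\sum_{k\in\mathbb Z}|2\pi k|^{2m}|c_k|^2$. Its counting function is $t/\pi+O(1)$. For integer $m$, $[f]_{\rm per}=[f]$. Otherwise, by the choice of $c_m$ in Section 2.1, $[f]_{\rm per}^2$ is the double integral defining $[f]^2$ with $x'$ ranging over $\mathbb R$. So $[f]\le[f]_{\rm per}$.

For $f\in H_\eta^m$, the additional integrand vanishes unless $|x-x'|\ge\eta$. Hence $[f]_{\rm per}^2\le[f]^2+C_\eta\int(f^{(\kappa)})^2$. With (17), these comparisons give
$$\liminf_{t\to\infty}\mathcal N(t)/t\ge1/\pi,\qquad\limsup_{t\to\infty}\mathcal N_\eta(t)/t\le1/\pi .\tag{19}$$

Choose smooth $\phi_1,\phi_2$ with $\phi_1^2+\phi_2^2=1$, such that $\phi_1$ vanishes outside $[\eta,1-\eta]$ and $\phi_2$ vanishes on $[2\eta,1-2\eta]$. Write $[f]$ as the $L_2$ norm of $\mathcal Df$, where $\mathcal Df$ is $f^{(m)}$ or the weighted difference in Section 2.1. By Leibniz' rule, the squared $L_2$ norm of $\mathcal D(\phi_lf)-\phi_l(x)\mathcal Df$ is at most $C_\eta\sum_{\nu\le\kappa}\int(f^{(\nu)})^2$. In the fractional case this uses the Lipschitz property of $\phi_l$, the integrability of $|x-x'|^{1-2(m-\kappa)}$, and the embedding $H^1\subset H^{m-\kappa}$. By (17),
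$$[\phi_1f]^2+[\phi_2f]^2\le(1+\eta)[f]^2+C_\eta\int f^2 .$$

Send $f$ to the triple formed by $\phi_1f\in H_\eta^m$ and the restrictions of $\phi_2f$ to the two end intervals of length $2\eta$. This map is an $L_2$ isometry. The min–max principle and the bound for short intervals give
$$\mathcal N(t)\le\mathcal N_\eta((1+2\eta)t)+C(1+\eta t)$$
for large $t$, with $C$ independent of $\eta$. Together with (19), this shows that $\mathcal N(t)\sim t/\pi$ and $\liminf\mathcal N_\eta(t)/t\ge1/\pi-C\eta$. Requiring the integral to vanish changes a count by at most one, so (18) follows.

Now fix $\eta$ so that the limit superior in (18) is at most $1+\varepsilon/4$. For $I=[x_I,x_I+1/L]$, define on $I$
$$\varphi_{I,k}(x)=L^{1/2}v_k(L(x-x_I)),\qquad\chi_{I,k}(x)=L^{1/2}v_k^\eta(L(x-x_I)),$$
and extend both by zero. The orthonormality assertions are immediate, and $\int\varphi_{I,k}=0$ for $k\ge2$. By scaling,
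$$\|f\|^2\ge\int f^2+\sum_I[f]_I^2=\sum_{I,k}(1+L^{2m}\nu_k)\langle f,\varphi_{I,k}\rangle^2 .$$
Thus (a) follows from (18) when $k_0$ is large.

A finite sum $f=\sum c_{I,k}\chi_{I,k}$ vanishes within distance $\eta/L$ of every grid point. In the fractional case, pairs of points in different intervals therefore contribute at most $C_{L,\eta}\int(f^{(\kappa)})^2$ to $[f]^2$. In either case, applying (17) on each interval gives
$$\|f\|^2\le(1+\varepsilon/4)\sum_I[f]_I^2+C'\int f^2=\sum_{I,k}\big\{(1+\varepsilon/4)L^{2m}\nu_k^\eta+C'\big\}c_{I,k}^2,$$
where $C'$ depends on $L$ and $\varepsilon$. Since $(1+\varepsilon/4)^2<1+\varepsilon$, (b) follows after increasing $k_0$.

Finally, let $f$ be in the span of the first $l$ eigenfunctions of either system. By (18), $[f]^2\le Cl^{2m}\int f^2$. The Sobolev embedding, rescaled to intervals of length $1/l$, gives
$$\sup f^2\le C\Big(l\int f^2+l^{1-2m}[f]^2\Big)\le Cl\int f^2 .$$
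Maximizing over $f$ at each point yields $\sum_{k\le l}v_k^2\le Cl$ and $\sum_{k\le l}(v_k^\eta)^2\le Cl$. Rescaling proves (c). □

**Notation and conventions.** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $L_2(\rho)$ is the space with squared norm $\int g^2\rho$. If $S=\{1,\dots,d\}$, the variable $z$ is absent, functions of $z$ are scalars, and integration over $z$ is the identity. Expectation and variance given the design are written $E_X$ and $\operatorname{var}_X$. We write $a_n\sim b_n$ when the ratio tends to one, and $a_n\asymp b_n$ when it is bounded away from zero and infinity. Constants $C$ may change from line to line and never depend on $n$, $t$ or $f$.
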